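# Sensor Design via Robust Multiplicity: Sensor Count versus Gramian Accuracy for Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a stable, observable linear system, we ask how many sensors are needed to reproduce its infinite-horizon observability Gramian within a factor $\kappa$, when each new sensor may be any linear function of the state. The answer is governed by an explicit *robust multiplicity*, a soft count of the small singular values of the Möbius transforms of the state matrix. First, for every $\kappa\ge2$, including exponentially large values, the minimum number of sensors equals the robust multiplicity up to an absolute constant factor. Second, for $\kappa=1+\epsilon$ with small $\epsilon$, the two agree up to a factor $O(\log^5(1/\epsilon))$. The sensor count therefore grows at most like $1/\epsilon$, up to logarithms, and this exponent is optimal. Third, the same bounds describe how far a time-invariant filter can compress the measurements for least-squares estimation. The constants do not depend on the dimension, and the state matrix need not be diagonalizable. The upper bounds are existence results.

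## 1 Introduction

The number of sensors needed to make a linear system observable is the largest geometric multiplicity of its state matrix, which is usually one. This count ignores noise, because the resulting Gramian can be exponentially ill-conditioned. A more useful count is the number of sensors that keeps the Gramian within a prescribed factor of the Gramian of a full sensor suite. This paper characterizes that number for stable systems with freely designed sensors.

### 1.1 Related work

Reference [1] posed the problem of approximating the Gramian $W=\sum_kW_k$ of all the sensors by the Gramian of a few. In dimension $n$, it obtains relative error $\epsilon$ with probability $1-\delta$ from $4\epsilon^{-2}(\sum_k\gamma_k)\log(2n/\delta)$ random samples, where $\gamma_k=\lambda_{\max}(W^{-1}W_k)$. It leaves the regime of very few sensors open. Reference [2] extends the sampling approach to Kalman filtering. Reference [3] shows that $O(n/\epsilon^2)$ weighted terms suffice for any sum of positive semidefinite matrices, and reference [4] gives instance-dependent bounds with logarithmic losses. Reference [5] treats time-varying schedules. These works choose among given devices, which is more restrictive than the design problem studied here.

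References [6] and [7] show that few inputs or outputs force ill-conditioning for broad classes of matrices. Reference [8] finds the input rank needed to attain a relaxed design optimum for skew-symmetric dynamics. The closest work is on dynamical sampling. Reference [9] characterizes frames formed by finitely many orbits of a normal operator. For general operators, it reduces the existence of such frames to similarity with a strongly stable contraction of finite defect. Our results estimate, for matrices, the least defect compatible with a given similarity constant. The trace in (4) below appears in reference [10], in a test for similarity to a normal operator. We know of no published matching bounds across the range of $\kappa$ for non-normal systems.

The proofs borrow several ideas. The gluing argument is modeled on Uchiyama's partitions of unity [11] and Jones's exponential weights [12]. The high-accuracy argument uses Crofoot's multiplier [13], a stopping-time decomposition in the spirit of Lerner [14], and an analytic analogue of randomized range finding [15].

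### 1.2 Contributions

We define a function $\mu(L)$ from the singular values of the Möbius transforms of the state matrix. All results assume stability and observability.

First, we prove that $\Theta(\mu(\log\kappa))$ freely designed sensors are necessary and sufficient for every distortion $\kappa\ge2$. The constants are uniform in $\kappa$, so the result covers designs with very few sensors and very large distortion.

Second, we prove the same statement for $\kappa=1+\epsilon$ up to a factor $O(\log^5(1/\epsilon))$. Compared with the sampling bound of [1], free design removes the factor $\log n$ and replaces $\epsilon^{-2}$ by $\epsilon^{-1}\log^5(e/\epsilon)$.

Third, we apply these bounds to measurement compression and to actuator design.

The lower bound also holds for weighted subsets of the given sensors. The upper bounds do not, as Section 5 shows.

### 1.3 Organization of this paper

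Section 2 states the problem and defines $\mu$. Section 3 outlines the construction and states the theorems. Sections 4 and 5 give applications and examples, and Section 6 lists open questions. The proofs are in the appendix.

## 2 Problem Formulation and Background

### 2.1 Model

Consider
$$x_{t+1}=Ax_t,\qquad y_t=Cx_t+v_t,$$
where $A\in\mathbb R^{n\times n}$ has spectral radius less than one, $C\in\mathbb R^{m\times n}$, and $v_t$ is white noise with identity covariance. For any matrix $D$ with $n$ columns, let
$$W_D=\sum_{t\ge0}(A^*)^tD^*DA^t .$$
We assume that $W:=W_C\succ0$. The letter $K$ denotes positive absolute constants whose value may change from line to line.

### 2.2 Robust multiplicity

For $z$ in the open unit disc $\mathbb D$, define
$$A_z=(A-\bar zI)(I-zA)^{-1},\qquad D_z=\sqrt{1-|z|^2}\,D(I-zA)^{-1}.$$
Expanding the Lyapunov equation gives
$$W_D-A_z^*W_DA_z=D_z^*D_z. \tag{1}$$
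Hence $W^{1/2}A_zW^{-1/2}$ is a contraction. Write its squared singular values as $e^{-a_i(z)}$, with $\infty\ge a_1(z)\ge\dots\ge a_n(z)\ge0$. The *robust multiplicity* at level $L>0$ is
$$\mu(L)=\sup_{z\in\mathbb D}\ \sum_{i=1}^n\min\Big\{1,\frac{a_i(z)}L\Big\}. \tag{2}$$

An eigenvector with eigenvalue $\bar z$ contributes one to this sum. So $\mu(L)$ is at least the largest geometric multiplicity, and in particular $\mu(L)\ge1$. Also,
$$\mu(L)\text{ is nonincreasing and }L\mu(L)\text{ is nondecreasing.} \tag{3}$$
By (1), the nonzero eigenvalues of $C_zW^{-1}C_z^*$ are the nonzero numbers among $1-e^{-a_i(z)}$. Therefore
$$\mu(1)\le2\sup_z\operatorname{Tr}(C_zW^{-1}C_z^*). \tag{4}$$
We write $a_i^X$ and $\mu_X$ when another Gramian $X\succ0$ replaces $W$.

### Problem Statement

Given $\kappa>1$, determine the least number $q^*(\kappa)$ of rows of a real matrix $D$ such that
$$\kappa^{-1}W\preceq W_D\preceq W. \tag{5}$$
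Up to rescaling $D$, the two-sided requirement of [1] is the case $\kappa=(1+\epsilon)/(1-\epsilon)$.

## 3 Randomized Construction and Main Results

### 3.1 The Construction

For each base point in $\mathbb D$, a random design works outside a region that is small as seen from that point. We restart with a new design in each exceptional region. A gluing lemma merges all these designs and multiplies the number of sensors by only four. This avoids a union bound over the modes, and with it the factor $\log n$.

For high accuracy, we build a filter that nearly annihilates every output trajectory. Inverting this filter modulo half of the channels, with only a constant bound on the inverse, halves the number of sensors at a very small loss.

For large distortion, the local design is a Gaussian mixture of the rows of $C$ and $CA$. Interpolating between the two mixtures bounds an estimation error by a ratio of determinants. With $r$ sensors, only the $r$-th root of that ratio enters the distortion.

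### 3.2 Main results: Sensor Complexity Bounds

The following results hold for every system of Section 2.1.

**Theorem 3.1 (Lower bound).** *For every $\kappa>1$, $\ q^*(\kappa)\ge\frac12\mu(\log\kappa)$.*

**Theorem 3.2 (High accuracy).** *For $0<L\le1$,*
$$q^*(e^L)\le K\mu(L)\log^5(e/L).$$

**Theorem 3.3 (Sharp tradeoff).** *For every $\kappa\ge2$,*
$$\tfrac12\,\mu(\log\kappa)\le q^*(\kappa)\le K\mu(\log\kappa).$$

The tradeoff can also be read as a function of the sensor budget. Let $\kappa^*(q)$ be the infimum of the distortions attainable with $q$ sensors.

**Corollary 3.4 (Fixed budget).** *For $q\ge1$, let $\Lambda(q)=q^{-1}\sup_z\sum_{i>q}a_i(z)$. For an absolute integer $K$,*
$$\log\kappa^*(q)\ge\Lambda(q),\qquad \log\kappa^*(Kq)\le\max\{1,\Lambda(q)\}.$$

**Remark 3.5 (Comparison with sampling).** Applying (1) to each row of $C$ shows that the trace in (4) is at most $\sum_k\gamma_k$. By (3) and Theorem 3.2, we can therefore achieve $(1-\epsilon)W\preceq W_D\preceq W$ with at most
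$$K\Big(\sum_k\gamma_k\Big)\,\epsilon^{-1}\log^5(e/\epsilon)$$
designed sensors.

## 4 Applications: Least-squares Estimation

Designed sensors can be synthesized from the existing measurements. A *$q$-channel filter* is a map $\bar y_t=\sum_{j\ge0}N_jy_{t+j}$, with $N_j\in\mathbb R^{q\times m}$, that is bounded on $\ell^2$. The least-squares estimate of $x_0$ from the full record has error covariance $W^{-1}$.

**Proposition 4.1.** *There is a filter with $q^*(\kappa)$ channels from whose output $x_0$ has an unbiased linear estimate with covariance at most $\kappa W^{-1}$. Every filter with this property has at least $\frac12\mu(\log\kappa)$ channels.*

**Remark 4.2 (Actuator design).** Suppose also that $\|A\|\le1$. The pair $(A^*,(I-AA^*)^{1/2})$ has Gramian $I$. Hence, for $\kappa\ge2$, the least number of inputs giving a controllability Gramian with condition number at most $\kappa$ is $\Theta(\mu(\log\kappa))$. Here $\mu$ is computed from the ordinary singular values of $A_z$.

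**Remark 4.3 (Finite horizon).** The $T$-step Gramian of $D$ is $W_D-(A^*)^TW_DA^T$. A design satisfying (5) therefore has $T$-step Gramian between $W/(2\kappa)$ and $W$ once $(A^*)^TWA^T\preceq W/(2\kappa)$.

## 5 Examples

**Selection versus design.** Let $A=\operatorname{diag}(1-2^{-j})_{j\le n}$ and $C=I$. No proper subset of the sensors is observable. With $y=1-|z|$, the trace in (4) is at most $4\sum_jy2^{-j}/\max\{y,2^{-j}\}^2\le K$. So a number of designed sensors independent of $n$ achieves distortion two.

**A damped ring.** Let $A$ be $\rho$ times the cyclic shift, with $1/2\le\rho\le1-1/n$. Let $C=I$ and $d=n\log(1/\rho)$. Then
$$|\det A_z|=\frac{|z^n-\rho^n|}{|1-\rho^nz^n|}.$$
This is at least $\rho^n/K$ outside the discs of radius $1/(4n)$ about the eigenvalues. Inside each disc, remove the vanishing Blaschke factor and apply the minimum principle. This gives $\sum_{i>1}a_i(z)\le Kd$ everywhere. Since $a_i(0)=2d/n$,
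$$\mu(L)=\Theta\big(\max\{1,\min\{n,d/L\}\}\big).$$
For $\rho=1/2$ and $1\le\log\kappa\le n$, the optimal sensor count is $\Theta(n/\log\kappa)$. For $\rho=1-1/n$ and $n\ge1/\epsilon$, we have $\mu(1)\le K$, yet accuracy $\epsilon$ needs $\Omega(1/\epsilon)$ sensors. Thus the exponent of $\epsilon$ is optimal.

## 6 Conclusion and Future Directions

For stable observable systems with freely designed sensors, the robust multiplicity determines the sensor count up to a constant factor at every distortion $\kappa\ge2$. At high accuracy it does so up to a power of $\log(1/\epsilon)$.

The correct factor as $\epsilon\to0$ remains open. Other open questions are an efficient implementation of the construction, and a version for unstable systems over short horizons.

## Appendix

### A.1 Notation and tools

We work over $\mathbb C$. If $A$ and $W$ are real and a complex $D$ satisfies (5), then stacking $\operatorname{Re}D$ and $\operatorname{Im}D$ gives the Gramian $\operatorname{Re}W_D$, which also satisfies (5). This costs a factor of two. A change of coordinates makes $W=I$ whenever convenient.

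The circle $\mathbb T$ has length one, and $\omega_z$ is harmonic measure at $z$. Let $H^2_q$ be the $\mathbb C^q$-valued Hardy space, $S$ its shift, and $T_F$ multiplication by a bounded analytic function $F$. The bounded operators that commute with $S$ are exactly the $T_F$.

Set $(O_Dx)(\zeta)=D(I-\zeta A)^{-1}x$. Then $O_D^*O_D=W_D$ and $O_DA=S^*O_D$. Every operator with this intertwining property is some $O_D$. For scalar $\psi=\sum\psi_k\zeta^k\in H^\infty$, put $\psi^\sharp=\sum\bar\psi_kA^k$, so that $T_\psi^*O_D=O_D\psi^\sharp$. We repeatedly use the following fact: if $\sum_k|\phi_k|^2\le1$ on $\mathbb T$, then the operators $T_{\phi_k}^*$ form a contraction when arranged as a row or as a column.

We use these published results.

* **Beurling–Lax [16].** If $F$ has $q$ columns, the closure of $FH_q^2$ is $F_0H^2_{q'}$, with $F_0$ inner and $q'\le q$. If $W_D\succ0$, the orthogonal complement of the range of $O_D$ is $\Theta_DH^2$, with $\Theta_D$ square, rational and inner. Comparing reproducing kernels gives
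$$I-\Theta_D(z)\Theta_D(z)^*=D_zW_D^{-1}D_z^*. \tag{6}$$
* **Fejér–Riesz [16].** A matrix trigonometric polynomial that is positive definite on $\mathbb T$ equals $w^*w$, for a polynomial $w$ invertible on $\overline{\mathbb D}$.
* **Corona theorem [17].** If a finite or countable analytic family satisfies $\delta^2\le\sum|\phi_k|^2\le1$ on $\mathbb D$, then $\sum g_k\phi_k=1$ for analytic $g_k$ with $(\sum|g_k|^2)^{1/2}\le K\delta^{-4}$.
* **Sample covariance [18].** If $\Omega$ has $q$ columns and independent $\mathcal N(0,1/q)$ entries, then
$$\mathbb E\|B(\Omega\Omega^*-I)B^*\|\le K\big(\|B\|\,\|B\|_F/\sqrt q+\|B\|_F^2/q\big). \tag{7}$$
For complex $B$, stack its real and imaginary parts.
* **Hall's lemma [19].** Brownian motion from $0$ hits an open set $E\subset\mathbb D$ before $\mathbb T$ with probability at least $|E^*|/K$, where $E^*$ is the radial projection of $E$.
* **Jacobi determinants [20].** Let $r\le q<m$. The leading $r\times r$ minor of a uniformly random rank-$q$ orthogonal projection in $\mathbb C^m$ is distributed as a product of independent $\operatorname{Beta}(q-i,m-q)$ variables, $0\le i<r$.

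### A.2 Proof of Theorem 3.1

**Lemma A.1.** *Let $X,Y\succ0$ be Gramians with $e^{-\Lambda}X\preceq Y\preceq X$. For all $z$, $k$ and $L$,*
$$\sum_{i>k}a_i^X(z)\le k\Lambda+\sum_{i>k}a_i^Y(z),\qquad L\mu_X(L)\le(L+\Lambda)\mu_Y(L+\Lambda).$$
*Both inequalities also hold with $X$ and $Y$ exchanged.*

**Proof.** The matrices $X^{1/2}A_zX^{-1/2}$ and $Y^{1/2}A_zY^{-1/2}$ are similar through $R=Y^{1/2}X^{-1/2}$. The singular values $s_1\ge\dots\ge s_n$ of $R$ lie in $[e^{-\Lambda/2},1]$. So the condition number of the exterior power $\wedge^{n-k}R$ is
$$\frac{s_1\cdots s_{n-k}}{s_{k+1}\cdots s_n}=\frac{s_1\cdots s_k}{s_{n-k+1}\cdots s_n}\le e^{k\Lambda/2}.$$
Since $\|\wedge^{n-k}(X^{1/2}A_zX^{-1/2})\|^2=\exp(-\sum_{i>k}a_i^X)$, the first inequality follows. The second follows from $\sum_i\min\{L,a_i\}=\min_k(kL+\sum_{i>k}a_i)$. The argument is symmetric in $X$ and $Y$. $\square$

If $D$ has $q$ rows and $Y=W_D$, then (1) gives $a_i^Y=0$ for $i>q$. Taking $X=W$ and $\Lambda=L=\log\kappa$ gives $\mu(L)\le2q$. This proves Theorem 3.1, also for complex $D$. $\square$

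### A.3 Gluing local designs

Let $\mathcal H\subset H_m^2$ be closed and $S^*$-invariant. A *$q$-channel* is a bounded operator $\mathcal H\to H^2_q$ that commutes with $S^*$, and hence with every scalar $T_\psi^*$. If $W=I$ and we identify $\mathbb C^n$ with the range of $O_C$, the channels are the operators $O_D$.

**Lemma A.2.** *There is an absolute $\delta_0>0$ with the following property. Let $L\ge1$ and let $V$ be any channel. Suppose that for every $\xi\in\mathbb D$ there are a contractive $q$-channel $O_\xi$, an analytic $\psi_\xi$ with $|\psi_\xi|\le1$, and a harmonic $h_\xi\ge0$ such that*
$$h_\xi(\xi)\le\delta_0,\qquad|\psi_\xi|\ge e^{-L}\text{ on }\{h_\xi<1\},\qquad\|T_{\psi_\xi}^*x\|\le\|O_\xi x\|+\|Vx\|\quad(x\in\mathcal H).$$
*Then some contractive $4q$-channel $O$ satisfies $e^{-KL}\|x\|\le\|Ox\|+\|Vx\|$ on $\mathcal H$.*

**Proof.** *Step 1: arcs.* For $g\in\{0,1\}$ and each level $j\ge1$, cut $\mathbb T=\mathbb R/\mathbb Z$ at the points $g/2+5^{-j}\mathbb Z$. Let $\mathcal A_g$ consist of $\mathbb T$ and the open middle three-fifths of all the resulting cells. The proper arcs have two properties.

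(a) If $Q'\ne Q$ belong to one family and $|Q'|\le|Q|$, then $Q'$ is at distance at least $|Q'|/3$ from the endpoints of $Q$. In particular, arcs of one family are nested or disjoint.

(b) For each $\zeta$ and $j$, some level-$j$ arc $Q$ of one of the families has $\operatorname{dist}(\zeta,\mathbb T\setminus Q)\ge|Q|/12$. This holds because the cut points of one family are the cell midpoints of the other.

Let $z_Q$ be the point of modulus $1-|Q|$ in the direction of the midpoint of $Q$, with $z_{\mathbb T}=0$. Write $h_Q,\psi_Q,O_Q$ for the data at $z_Q$.

*Step 2: stopping arcs.* Put $\beta=\sqrt{\delta_0}$. In each family, $\mathbb T$ is the first stopping arc. The children of a stopping arc $J$ are the maximal arcs $Q\subsetneq J$ of that family such that either $h_J(z_Q)>\beta$, or $Q$ lies entirely within $\beta|J|$ of an endpoint of $J$. Children are again stopping arcs.

The children of $J$ have total length at most $K\beta|J|$. To see this, write $h_J$ as the Poisson integral of a measure $\nu\ge0$. Then $\nu(3J)\le K\delta_0|J|$, and the rest of $\nu$ contributes at most $K\delta_0\le\beta/2$ to $h_J(z_Q)$. So on a child of the first type, the maximal function of $\nu|_{3J}$ exceeds $\beta/K$. The weak $(1,1)$ inequality bounds their total length. Children of the second type add at most $2\beta|J|$.

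For small $\beta$, summing a geometric series gives, in each family,
$$\sum_{J\subset B}|J|\le2|B|\quad\text{for every arc }B, \tag{8}$$
where the sum is over stopping arcs.

*Step 3: weights.* Within one family, let $n_J(\zeta)$ count the stopping arcs strictly inside $J$ that contain $\zeta$. Set
$$E_J=\{\zeta\in J:n_J(\zeta)\le1\},\qquad\phi_J=\Big(1+\frac{\operatorname{dist}(\cdot,J)}{|J|}\Big)^{-2},\qquad N_J=\sum_{|J'|\le|J|}\phi_{J'},$$
where $J'$ runs over stopping arcs. For a parameter $\Lambda\ge1$, let $\alpha_J$ be the outer function with
$$|\alpha_J|=\begin{cases}1&\text{on }E_J,\\ e^{-\Lambda-n_J}&\text{on }J\setminus E_J,\\ e^{-\Lambda}\phi_Je^{-N_J}&\text{off }J.\end{cases}$$
Its logarithm is integrable by (8). Grouping arcs by length gives $\sum_J\phi_Je^{-N_J}\le\int_0^\infty e^{-t}dt=1$. Hence $\sum_{J:\,\zeta\notin E_J}|\alpha_J(\zeta)|\le2e^{-\Lambda}$ almost everywhere.

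Divide the stopping arcs into four *banks*, by family and by parity of generation. Within a bank the sets $E_J$ are disjoint. Within a bank, therefore,
$$\sum_J|\alpha_J|\le3,\qquad\sum_{J\ne J'}|\alpha_J\alpha_{J'}|\le8e^{-\Lambda}. \tag{9}$$

*Step 4: a lower bound at every point.* We claim that every $z\in\mathbb D$ has a stopping arc $J$ with
$$|\psi_J(z)|\ge e^{-L},\qquad|\alpha_J(z)|\ge e^{-\Lambda/100}/K. \tag{10}$$
Fix a small $\tau>0$ and put $y=1-|z|$. If $y\le\tau/5$, choose $j$ with $5^{-j-1}<y/\tau\le5^{-j}$, and let $Q$ be the arc given by (b) at $\zeta_0=z/|z|$. Otherwise let $Q=\mathbb T$. Let $J$ be the smallest stopping arc of that family containing $Q$.

Then $h_J(z_Q)\le\beta$. By Harnack's inequality, $h_J(z)<1$ if $\beta$ is small in terms of $\tau$. This proves the first bound in (10).

Every child of $J$ that meets $Q$ lies inside $Q$, so $|Q\setminus E_J|\le K\beta|Q|$. Consequently
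$$\omega_z(\mathbb T\setminus E_J)\le K\tau+K\beta/\tau\le1/100,$$
on choosing first $\tau$ and then $\beta$. Both are now absolute constants. It remains to bound the parts of $-\log|\alpha_J(z)|$ that do not involve $\Lambda$.

Let $B\supseteq Q$ be an arc, and consider the stopping arcs $J'\subsetneq J$ that meet $B$. Those with $|J'|\le3|B|$ have total length at most $14|B|$, by (8). A longer one does not contain $Q$, so it has an endpoint in $\overline B$. By (a), there is at most one such arc. Thus $\int_Bn_J\le15|B|$. Summing over the dyadic dilates of $Q$ gives $\int n_J\,d\omega_z\le K$.

If $J\ne\mathbb T$, the endpoint stopping rule and (b) give $\operatorname{dist}(\zeta_0,\mathbb T\setminus J)\ge\beta|J|/13$. So off $J$, the density of $\omega_z$ is at most $K\phi_J/|J|$. We have $\int\phi_J\log(1/\phi_J)\le K|J|$. Moreover, (8) gives
$$\int\phi_JN_J\le K\sum_{|J'|\le|J|}|J'|\inf_{J'}\phi_J\le K|J|.$$
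This proves (10).

*Step 5: merging.* For a bank $b$, define the $q$-channel
$$O_b=\sum_{J\in b}O_JT_{\alpha_J}^*=\sum_{J\in b}T_{\sqrt{\alpha_J}}^*\,O_J\,T_{\sqrt{\alpha_J}}^*.$$
The last expression is a row times a diagonal contraction times a column, so $\|O_b\|\le3$ by (9). Stack the four channels and divide by six to obtain $O$. For $J\in b$,
$$O_JT_{\alpha_J^2}^*x=T_{\alpha_J}^*O_bx-\sum_{J'\in b,\ J'\ne J}O_{J'}T_{\alpha_J\alpha_{J'}}^*x.$$
Factor the last sum in the same way, using $\sqrt{\alpha_J\alpha_{J'}}$. By (9), its $\ell^2$ norm over $J\in b$ is at most $8e^{-\Lambda}\|x\|$. Applying the hypothesis to each $T_{\alpha_J^2}^*x$ now gives
$$\Big(\sum_J\|T^*_{\psi_J\alpha_J^2}x\|^2\Big)^{1/2}\le K\big(\|Ox\|+\|Vx\|+e^{-\Lambda}\|x\|\big).$$
By (9), (10) and the corona theorem for the family $(\psi_J\alpha_J^2)$, the left side is at least $e^{-4L-0.08\Lambda}\|x\|/K$. Take $\Lambda$ to be a large absolute multiple of $L$ and absorb the last term. $\square$

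### A.4 Proof of Theorem 3.2

**Lemma A.3.** *There is an absolute $\delta_1>0$ with the following property. Let $m\ge1/\delta_1$. Let $w$ be an $m\times m$ matrix polynomial with $\|w\|\le1$ and $\operatorname{Tr}(I-ww^*)\le\delta_1m$ on $\mathbb D$. Then there is a bounded analytic $F$ with at most $m/2$ columns such that every $u\in H_m^2$ can be written as $u=Fg_1+wg_2$, with $g_1,g_2\in H^2$ and $\|g_2\|\le K\|u\|$.*

**Proof.** Fix $\xi\in\mathbb D$ and a unitary $U$ with $w(\xi)U\succeq0$. The function $E=I-wU$ satisfies $\|E\|\le2$ and
$$\int\|E\|_F^2\,d\omega_\xi\le2\operatorname{Tr}(I-w(\xi)U)\le2\delta_1m.$$
Let $q=\lfloor m/8\rfloor$. Apply (7) with $B$ the stack of $E(\zeta)$ and $E(\zeta)^*$, and integrate in $\zeta$. By Markov's inequality, some constant $m\times q$ matrix $\Omega$ satisfies
$$\|\Omega\|\le K,\qquad\int\|R\|\,d\omega_\xi\le K\sqrt{\delta_1},\qquad\text{where }R=E^2-E\Omega\Omega^*E.$$
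We have the analytic identity
$$I=(E\Omega)(\Omega^*E)+w\,U(I+E)+R.$$

For $\eta>0$, let $h_\xi$ be the Poisson integral of $\|R\|/\eta$, and let $\chi$ be outer with $|\chi|=e^{-h_\xi}$. Then $\|\chi R\|_\infty\le\eta$. Multiply the identity by $\chi$ and take adjoints. With $V=(T_w^*,\eta I)$ and the contraction $O_\xi=T_{E\Omega}^*/K$, we get
$$\|T_\chi^*x\|\le K_1(\|O_\xi x\|+\|Vx\|),$$
where $K_1\ge1$ does not depend on $\eta$.

If $K\sqrt{\delta_1}\le\eta\delta_0$, Lemma A.2 applies on $\mathcal H=H^2_m$, with $\psi_\xi=\chi/K_1$ and $L=1+\log K_1$. It gives a channel $T_F^*$, where $F$ has $4q$ columns, and an absolute $c>0$ such that
$$c\|x\|\le\|T_F^*x\|+\|T_w^*x\|+\eta\|x\|.$$
Choose $\eta=c/2$, and then $\delta_1$. The operator $[T_F\ \ T_w]$ then has a right inverse of norm at most $K$. $\square$

The next lemma shows that, frequency by frequency, all output trajectories nearly lie in one small subspace.

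**Lemma A.4.** *Let $W=I$, $0<\epsilon\le1/e$, $\ell=\log(1/\epsilon)$ and $r=\mu(\epsilon)$. There is a matrix trigonometric polynomial $M$ with $0\preceq M\preceq I$ and $\operatorname{Tr}(I-M)\le Kr\ell$ on $\mathbb T$, such that*
$$\int f^*Mf\le K\epsilon\ell^3\|f\|^2\qquad\text{for every }f=O_Cx.$$

**Proof.** Let $G(\zeta)=\zeta C(I-\zeta A)^{-1}Y$, with $\|Y\|_F=1$. It suffices to prove
$$\int\operatorname{dist}_F\big(G(\zeta),\{\text{matrices of rank}\le Kr\ell\}\big)^2\le K\epsilon\ell^3. \tag{11}$$
Indeed, (11) gives an admissible measurable $M$ for each density matrix $YY^*$, by projecting off the leading left singular vectors of $G(\zeta)$. The admissible functions form a convex, weak-\* compact set. The minimax theorem gives one $M$ that works for all $Y$. Fejér means then give a trigonometric polynomial.

*Local filters.* For $\xi\in\mathbb D$, write $\Theta=\Theta_CU$, with the unitary $U$ chosen measurably so that $\Theta(\xi)\succeq0$. Set
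$$w_\xi=\epsilon\sum_{k\ge0}(1-\epsilon)^k\Theta^k.$$
This is an analytic contraction. By (6), the eigenvalues of $\Theta(\xi)$ other than one are among the numbers $e^{-a_i(\xi)/2}$. Hence
$$\int\|I-w_\xi\|_F^2\,d\omega_\xi\le2\operatorname{Tr}(I-w_\xi(\xi))\le2r. \tag{12}$$

Let $P_\xi$ be the orthogonal projection of $L^2(\omega_\xi)$ onto the analytic functions vanishing at $\xi$. Put $\mathcal P=P_\xi-\Theta P_\xi\Theta^*$. For $g$ in the range of $\mathcal P$, the functions $\Theta^kg$ are orthogonal. So $w_\xi\mathcal P$ has norm at most $\sqrt\epsilon$ on $L^2(\omega_\xi)$.

By the Hilbert-space-valued theorem of M. Riesz and conformal invariance, its norm on $L^{4/3}(\omega_\xi)$ is at most $K$. Interpolation gives norm at most $K\sqrt\epsilon$ on $L^p(\omega_\xi)$, where $2/p=1+1/(2\ell)$.

The function $\Theta^*(G-G(\xi))$ is anti-analytic on $\mathbb T$, so $\mathcal P$ fixes $G-G(\xi)$. Therefore
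$$\int\|w_\xi(G-G(\xi))\|_F\,d\omega_\xi\le K_2\sqrt\epsilon\,\mathcal M(\xi),\qquad\mathcal M(\xi):=\Big(\int\|G\|_F^p\,d\omega_\xi\Big)^{1/p}. \tag{13}$$

*Stopping times.* Let $Z_t$ be Brownian motion from $0$, stopped at its exit time $T$ from $\mathbb D$. Put $\mathcal M_*=\sup_{t<T}\mathcal M(Z_t)$. Doob's inequality in $L^{2/p}$ gives $\mathbb E\mathcal M_*^2\le K\ell$.

Set $\sigma_0=0$. Given $\sigma_k<T$, put $\xi=Z_{\sigma_k}$. Let $\sigma_{k+1}$ be the first later time at which $t=T$, or
$$\|I-w_\xi(Z_t)\|_F^2=8r,\qquad\text{or}\qquad\|w_\xi(Z_t)(G(Z_t)-G(\xi))\|_F=4K_2\sqrt\epsilon\,\mathcal M(\xi).$$
Both monitored quantities are submartingales. By (12) and (13), the conditional probability that $\sigma_{k+1}<T$ is at most $1/2$.

Write $G_k=G(Z_{\sigma_k})$. The matrix $w_\xi(Z_{\sigma_{k+1}})$ has at most $32r$ singular values below $1/2$. So $G_{k+1}-G_k$ is within Frobenius distance $K\sqrt\epsilon\,\mathcal M_*$ of a matrix of rank at most $32r$.

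Let $N$ be the first index with $\sigma_N=T$, and let $j=\lceil\log_2(1/\epsilon)\rceil+1$. Then $G_N-G_{(N-j)_+}$ is within $Kj\sqrt\epsilon\,\mathcal M_*$ of a matrix of rank at most $32rj$.

Conditionally on the past at $\sigma_k<T$, the event $N=k+j$ has probability at most $\epsilon$, while $N=k+1$ has probability at least $1/2$. Since $G_0=0$,
$$\mathbb E\|G_{(N-j)_+}\|_F^2\le2\epsilon\,\mathbb E\|G_{N-1}\|_F^2\le2\epsilon\,\mathbb E\mathcal M_*^2.$$
As $Z_T$ is uniform on $\mathbb T$, this proves (11). $\square$

**Proof of Theorem 3.2.** *One halving.* Take $W=I$ and $\epsilon,\ell,M$ as in Lemma A.4. Factor $\epsilon I+(1-\epsilon)M=w^*w$ by Fejér–Riesz. Convexity gives $-\log\det(w^*w)\le\ell\operatorname{Tr}(I-M)$ on $\mathbb T$. Since $\log|\det w|$ is harmonic,
$$\operatorname{Tr}(I-ww^*)\le-\log\det(ww^*)\le K\mu(\epsilon)\ell^2\quad\text{on }\mathbb D.$$

Suppose that $m\ge K_3\mu(\epsilon)\ell^2$, with $K_3$ large enough for Lemma A.3 to apply. For $f=O_Cx$, that lemma with $u=wf$ gives
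$$f=w^{-1}Fg_1+g_2,\qquad\|g_2\|^2\le K\|wf\|^2\le K\epsilon\ell^3\|x\|^2.$$
Write the closure of $w^{-1}FH^2$ as $F_0H^2$, with $F_0$ inner. Then $T_{F_0}^*O_C=O_D$, where $D$ has at most $m/2$ rows. Since $T_{F_0}T_{F_0}^*$ is the projection onto that closure,
$$(1-K\epsilon\ell^3)W\preceq W_D\preceq W. \tag{14}$$

*Iteration.* Fix $L\le1$ and let $r=\mu_W(L)$. Suppose the current Gramian $X$ satisfies $e^{-L}W\preceq X\preceq W$. By (3) and Lemma A.1, $\epsilon\mu_X(\epsilon)\le2Lr$ for all $\epsilon\le L$.

If $X$ has $m$ sensors, put $s=m/(Lr)$ and $\epsilon=2K_3(\log s)^2/s$. Continue halving while
$$s\ge s_0:=K_4L^{-1}\log^5(e/L).$$
For large $K_4$, we have $\epsilon\le L/e$ and $\ell\le\log s$, so $m\ge K_3\mu_X(\epsilon)\ell^2$. Thus (14) applies, with logarithmic loss at most $K(\log s)^5/s$.

Each step at least halves $s$. So the total loss is at most $K(\log s_0)^5/s_0$, which is at most $L$ for large $K_4$. This justifies the assumption on $X$ at every step. At termination, $m<K_4r\log^5(e/L)$. $\square$

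### A.5 Proof of Theorem 3.3

Fix $L\ge1$ and put $r=\lceil2\mu(L)\rceil$. We will prove
$$q^*(e^{KL})\le Kr. \tag{15}$$
First apply Theorem 3.2 at level one, replace the system by the resulting one, and normalize $W=I$. This costs a factor $e$ in distortion. By (3) and Lemma A.1, the new system has $m\le KrL$ and $\mu(L)\le r$. At most $r$ of the $a_i(z)$ can be $L$ or larger, so
$$\sum_{i>r}a_i(z)\le rL\qquad(z\in\mathbb D). \tag{16}$$
We may assume $m>q_0:=2r+2$, since otherwise (15) already holds.

We verify the hypothesis of Lemma A.2 with $V=0$, with $q\le Kr$, and with $KL$ in place of $L$. It suffices to treat $\xi=0$. Indeed, by (1), the matrices $A$ and $A_\xi$ have the same $q$-sensor Gramians, and (16) is invariant under disc automorphisms. Data at $0$ for $(A_\xi,C_\xi)$ give data at $\xi$ for $(A,C)$, on composing $\psi$ and $h$ with $(z-\xi)/(1-\bar\xi z)$.

**Step 1: sensors for the $r$ worst directions.** Let $\Pi$ be the first $q_0$ rows of a Haar unitary of size $m$, and $\Pi_\perp$ its other rows. Put $D=\Pi C$, so that $W_D\preceq I$. With $\Theta=\Theta_C$, equations (1) and (6) give
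$$\Delta(z):=\det(A_z^*A_z+D_z^*D_z)=\det\big(\Pi_\perp\Theta(z)\Theta(z)^*\Pi_\perp^*\big).$$
We claim that, for any absolute $\delta\in(0,1)$, some $\Pi$ and some harmonic $h\ge0$ satisfy
$$W_D\succ0,\qquad h(0)\le\delta,\qquad\Delta\ge e^{-KrL}\text{ on }\{h<1\}. \tag{17}$$

Fix $z$ and work in an eigenbasis of $M=C_zC_z^*$, with eigenvalues $M_1\ge M_2\ge\cdots$. Then
$$\Delta=\det\big(I-M+M^{1/2}\Pi^*\Pi M^{1/2}\big)=\sum_E\det(\Pi^*\Pi)_{EE}\prod_{i\in E}M_i\prod_{i\notin E}(1-M_i).$$
Keep only the sets $E\subset[r]=\{1,\dots,r\}$. Since $\Pi^*\Pi\preceq I$, each of their minors is at least the minor on $[r]$. By (16), $\Delta\ge e^{-rL}\det(\Pi^*\Pi)_{[r][r]}$. The Beta product formula now gives
$$\mathbb E\,\Delta(z)^{-3}\le e^{3rL}(m/r)^{3r}\le e^{KrL}. \tag{18}$$
In particular, almost surely $\Delta(z)>0$ whenever $\bar z$ is an eigenvalue of $A$. The Hautus test then gives $W_D\succ0$.

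For $0<\eta<1$, let $\mathcal B=\{\Delta<\eta\}$. Let $\mathcal B'$ be its neighborhood of pseudohyperbolic radius $1/2$. Run an independent Brownian motion $Z_t$ from $0$ until it leaves $\mathbb D$. Mark time zero, and each time that $\Theta(Z_t)$ has moved by $\eta/(2m)$ in Frobenius norm since the last mark. By orthogonality of martingale increments, the expected number of marks is at most $1+4m^3\eta^{-2}$. The marks do not depend on $\Pi$.

The determinant $\Delta$ is $2m$-Lipschitz as a function of $\Theta$ in operator norm. So if $\Delta(Z_t)\le2\eta$ at some time, then $\Delta\le3\eta$ at some mark. By (18), this has probability at most $m^3e^{KrL}\eta$.

By the Schwarz lemma, $\Delta\le2\eta$ on the pseudohyperbolic disc of radius $\eta/(4m)$ about each point of $\mathcal B$. From within distance $1/2$ of its center, Brownian motion hits such a disc with probability at least $\log2/\log(4m/\eta)$. Therefore
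$$\mathbb E_\Pi\operatorname{Prob}(Z\text{ hits }\mathcal B')\le m^3e^{KrL}\,\eta\log(4m/\eta).$$
Take $\eta=e^{-K_5rL}$ with $K_5$ large. Since $m\le KrL$, the right side is then below any prescribed absolute constant.

By Hall's lemma, for some $\Pi$ the radial projection $E^*$ of $\mathcal B'$ has correspondingly small measure. For $z\in\mathcal B$, the set $E^*$ contains an arc of length $(1-|z|)/K$ centered in the direction of $z$. Hence $\omega_z(E^*)\ge1/K$. The function $h(z)=K\omega_z(E^*)$ proves (17). Fix this $D$.

**Step 2: Gaussian interpolation.** For $0\prec X\preceq\lambda I$ with $\lambda\ge1$, we have
$$\frac{\det(D_z^*D_z+A_z^*XA_z)}{\det X}\ge\lambda^{-q_0}\Delta(z). \tag{19}$$
If $A_z$ is invertible, the left side equals $|\det A_z|^2\det(I_{q_0}+D_zA_z^{-1}X^{-1}A_z^{-*}D_z^*)$, and (19) follows from $X^{-1}\succeq I/\lambda$. The general case follows by continuity.

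For an $r\times n$ matrix $Y$, let $X=W_D+W_Y$. Let $\widehat O$ and $\widehat\Theta$ be the observability operator and the inner function of the stack of $D$ and $Y$. Collect all entries of the last $r$ rows of $\widehat\Theta$, divided by $\sqrt r$, into a vector $\theta=(\theta_k)$. Then $\|\theta\|\le1$.

By (6), $r\|\theta(z)\|^2=\operatorname{Tr}(I_r-Y_zX^{-1}Y_z^*)$. By (1), the determinant of this $r\times r$ matrix is the left side of (19). The arithmetic–geometric mean inequality gives
$$\|\theta(z)\|^2\ge\big(\lambda^{-q_0}\Delta(z)\big)^{1/r}\qquad\text{if }X\preceq\lambda I,\ \lambda\ge1. \tag{20}$$

Define
$$P=\sum_k\theta_k^\sharp X^{-1}(\theta_k^\sharp)^*.$$
This matrix describes the complex Hessian of $\log\det X=\log\det\widehat O^*\widehat O$. Along a complex direction $\dot O$,
$$\partial\bar\partial\log\det X=\big\|(I-\widehat OX^{-1}\widehat O^*)\dot OX^{-1/2}\big\|_F^2=\big\|T_{\widehat\Theta}^*\dot OX^{-1/2}\big\|_F^2.$$
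Perturb one row of $Y$ in the direction of a row vector $v$, and use $T_\psi^*O_v=O_v\psi^\sharp$. Averaged over the $r$ rows, this second derivative equals $\operatorname{Tr}(W_vP)$.

Let $\Gamma_1,\Gamma_2$ be independent standard complex Gaussian $r\times m$ matrices, and set
$$Y(s)=r^{-1/2}\big(\sqrt s\,\Gamma_1C+\sqrt{1-s}\,\Gamma_2CA\big),\qquad0\le s\le1.$$
Since $W_D\succ0$, the function $\log\det X$ is smooth in $Y$ with bounded second derivatives. Gaussian integration by parts and $W_C-W_{CA}=C^*C$ give
$$\frac d{ds}\,\mathbb E\log\det X=\mathbb E\operatorname{Tr}\big((W_C-W_{CA})P\big)=\mathbb E\operatorname{Tr}(CPC^*).$$

For every $s$, we have $X\preceq\lambda I$ with $\lambda=1+(\|\Gamma_1\|^2+\|\Gamma_2\|^2)/r$, and $\mathbb E\lambda\le KL$. Let $X_1$ be the Gramian at $s=1$. The Gramian at $s=0$ has the same law as
$$W_D+A^*W_{Y(1)}A=D^*D+A^*X_1A.$$
Integrate in $s$, and use (17) and (19) at $z=0$:
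$$\int_0^1\mathbb E\operatorname{Tr}(CPC^*)\,ds\le q_0\,\mathbb E\log\lambda-\log\Delta(0)\le KrL.$$
By Markov's inequality and (20), we can fix $Y$ such that
$$X\preceq KL\,I,\qquad\operatorname{Tr}(CPC^*)\le KrL,\qquad\|\theta\|\ge2^{-N}\text{ on }\{h<1\}, \tag{21}$$
for an integer $1\le N\le KL$.

**Step 3: a scalar multiplier.** Let $H$ be analytic with $\operatorname{Re}H=h$ and $H(0)=h(0)$. Put $u=H/(1+H)$. Then $|u|^2\le\operatorname{Re}u$, and $|u|\ge1/2$ wherever $h\ge1$. The corona theorem for $(\theta,u^N)$ gives
$$\sum_kg_k\theta_k+g_0u^N=1,\qquad\|(g,g_0)\|\le K_616^N,$$
where $K_6\ge1$ depends only on the constant in that theorem. Set
$$\psi_1=\frac{\sum_kg_k\theta_k}{K_616^N},\qquad h_1=(32K_6)^2\operatorname{Re}u.$$
Then $|\psi_1|\le1$. On $\{h_1<1\}$ we have $|g_0u^N|\le1/2$, and hence $|\psi_1|\ge e^{-KL}$. Choose $\delta$ in (17) so that $h_1(0)\le\delta_0/2$.

**Step 4: a uniform trace bound.** Since $X\succeq A^*XA$, we also have $X^{-1}\succeq AX^{-1}A^*$. So $X^{-1}=\sum_tA^tBB^*(A^*)^t$ for some $B$. Consequently, for every scalar $\phi\in H^\infty$,
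$$\operatorname{Tr}\big(C\phi^\sharp X^{-1}(\phi^\sharp)^*C^*\big)=\|T_\phi^*O_CB\|_F^2. \tag{22}$$
Regard $\Phi=T_{\psi_1}^*O_CB$ as a matrix function on $\mathbb T$. The row bound on $g$, together with (21) and (22), gives
$$\int\|\Phi\|_F^2\le\operatorname{Tr}(CPC^*)\le KrL.$$

Choose $r\le t_0\le KrL$ so that the Poisson integral $h_2$ of $\|\Phi\|_F^2/t_0$ has $h_2(0)\le\delta_0/2$. Let $\chi$ be outer with $|\chi|=e^{-h_2}$. Then $|\chi|^2\|\Phi\|_F^2\le t_0$ on $\mathbb T$.

Put $\psi=\sqrt{r/t_0}\,\chi\psi_1$ and $k_z(\zeta)=\sqrt{1-|z|^2}/(1-\bar z\zeta)$. Since $C_z=Ck_z^\sharp$, equation (22) gives, for every $z\in\mathbb D$,
$$\operatorname{Tr}\big(C_z\psi^\sharp X^{-1}(\psi^\sharp)^*C_z^*\big)\le\frac r{t_0}\int|k_z|^2|\chi|^2\|\Phi\|_F^2\le r. \tag{23}$$

**Step 5: compression and gluing.** The matrix $X'=X+(\psi^\sharp)^*\psi^\sharp$ is the Gramian of the stack of $D$, $Y$ and $C\psi^\sharp$. In the trace in (4) for this system, the first $q_0+r$ rows contribute at most $q_0+r$. The others contribute at most $r$, by (23). Hence $\mu_{X'}(1)\le Kr$.

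Theorem 3.2 gives a Gramian $G$ with at most $Kr$ sensors and $X'/e\preceq G\preceq X'$. Thus
$$(\psi^\sharp)^*\psi^\sharp\preceq eG\preceq KL\,I.$$
Moreover, $|\psi|\ge e^{-KL}$ on $\{h_1+h_2<1\}$, and $(h_1+h_2)(0)\le\delta_0$. After dividing $eG$ by $KL$ and $\psi$ by $\sqrt{KL}$, these are the data required by Lemma A.2. That lemma proves (15).

Finally, write (15) as $q^*(e^{K_7L})\le K\mu(L)$ for $L\ge1$, with $K_7\ge1$. If $\log\kappa\ge K_7$, take $L=(\log\kappa)/K_7$ and use (3). If $\log2\le\log\kappa\le K_7$, Theorem 3.2 and (3) give
$$q^*(\kappa)\le q^*(2)\le K\mu(\log2)\le K\mu(\log\kappa).$$
The lower bound is Theorem 3.1. $\square$

### A.6 Proofs of Corollary 3.4 and Proposition 4.1

The first inequality of Corollary 3.4 is Lemma A.1 with $k=q$. For $L=\max\{1,\Lambda(q)\}<\infty$, definition (2) gives $\mu(L)\le2q$. Theorem 3.3 then gives the second inequality. $\square$

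For Proposition 4.1, normalize $W=I$ and let $D$ satisfy (5). The map $O_Cx\mapsto O_Dx$ is a contractive channel. By the commutant lifting theorem [21], it extends to a contraction $T_F^*$ on all of $H_m^2$. Averaging this operator with its complex conjugate makes its coefficients real. It is then a filter whose output noise has covariance at most the identity. So $W_D^{-1}O_D^*\bar y$ is unbiased, with covariance at most $W_D^{-1}\preceq\kappa I$.

Conversely, let $T_F^*$ be a $q$-channel filter with the stated property. Write the closure of $FH^2$ as $F_0H^2$, with $F_0$ inner. The estimate has the form $R^*y$, where the range of $R$ lies in $F_0H^2$, $R^*O_C=I$ and $\|R\|^2\le\kappa$. Therefore
$$\|x\|^2\le\kappa\|T_{F_0}^*O_Cx\|^2\le\kappa\|x\|^2.$$
So $T_{F_0}^*O_C$ is the observability operator of at most $q$ complex sensors satisfying (5). Section A.2 gives $q\ge\frac12\mu(\log\kappa)$. $\square$
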